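# Truncated Natural Policy Gradient Is Reliable on Trees but Not on Planar Networks

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We study the learning of κ-hop controllers for networked linear systems. Truncated Natural Policy Gradient (TNPG) is motivated by the fact that exact NPG iterates lose little when truncated. We show that this fact does not imply that TNPG works. On a family of series-parallel networks of degree four, the exact iterates decay exponentially in space, uniformly in time, while TNPG becomes unstable or incurs a cost that grows exponentially with κ. On every tree, in contrast, TNPG follows exact NPG for all time with exponentially small error. The truncated Gauss–Newton method has the same guarantee on every class of networks that excludes a minor. Neither guarantee restricts the degrees or the growth of neighborhoods.**

## I. Introduction

In a large networked system, each actuator can usually observe only nearby states. A common design method is to compute the optimal centralized gain and delete its blocks between nodes that are at least κ hops apart. This is justified by the spatial decay of the optimal gain [2]–[5]. The available guarantees typically sum the deleted blocks. They therefore assume sub-exponential growth of neighborhoods [3], [6], or have constants that depend on the network size [4]. The growth assumption already excludes regular trees [3, Remark 3.8].

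Policy optimization [7] offers a way to learn a κ-hop controller directly. Xu and Qu [1] proved that, on graphs of polynomial growth, one step of Natural Policy Gradient (NPG) preserves spatial decay. They proposed Truncated NPG (TNPG), which truncates every update, and reasoned that it should behave like NPG because each truncation discards little.

Truncating after learning and truncating while learning are, however, different operations. This suggests the following question: *if every exact NPG iterate can be truncated at negligible cost, does TNPG learn a good controller?*

**Contribution.** The answer depends on the topology of the network. It is yes on all trees (Theorem 6) and no on series-parallel graphs (Theorem 7). The failure belongs to the learning rule: on every class of graphs that excludes a minor, exact iterates can be truncated safely and the truncated Gauss–Newton method succeeds (Theorem 8). Among graphs with no $\mathsf K_h$ minor, TNPG is therefore reliable exactly when $h\le3$, and truncated Gauss–Newton is reliable for every $h$.

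Besides [1], the closest learning results are [8], which analyzes projected vanilla policy gradient under a decay hypothesis verified for weak coupling, and [9], whose decay bounds depend on the network size. Localized policy iteration for networked Markov decision processes is studied in [10]. To our knowledge, neither the separation above nor size-independent guarantees on all trees or all minor-free graphs were known.

We borrow three ideas. Decay is measured by approximation with banded matrices, as in [12]. The decomposition of a matrix on a tree in Section IV-A is modeled on [13], and truncation bounds of this kind are known for hyperbolic graphs of bounded degree [14]. Section IV-C adapts the weak reachability argument of [15], [16].

**Notation.** We write $\|\cdot\|$ for the spectral norm and $\mathsf K_h$ for the complete graph on $h$ nodes. Matrices are partitioned into blocks indexed by pairs of nodes, and $\Pi_S$ is the coordinate projection onto a node set $S$. The positive constants $C,c$ may change from line to line. They depend only on $L$ in Assumption 1 and, for minor-free graphs, on $h$.

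## II. Preliminaries

### A. Problem Formulation

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a finite connected graph with distance $d$, and let $\mathcal N(i,\tau)=\{j:d(i,j)<\tau\}$. Each node carries a state and an input of arbitrary finite dimension, possibly zero. We consider
$$x_{t+1}=Ax_t+Bu_t,\qquad u_t=-Kx_t,$$
with stage cost $x_t^\top Qx_t+u_t^\top Ru_t$. Put $A_K=A-BK$. For stabilizing $K$, define
$$\mathcal L_K(Y)=\sum_{n\ge0}(A_K^\top)^nYA_K^n,\qquad P_K=\mathcal L_K(Q+K^\top RK).$$
The expected cost is $J(K)=\mathrm{Tr}(P_K\Sigma_0)$, where $\Sigma_0=\mathbb E[x_0x_0^\top]\succ0$. The optimal gain is $K^*$, and $P^*=P_{K^*}$.

A matrix has *range* at most $r$ if its $(i,j)$ block vanishes whenever $d(i,j)>r$. It is *κ-hop* if its range is less than κ. The truncation $\mathcal T=\mathcal T_\kappa$ deletes all blocks with $d(i,j)\ge\kappa$.

**Assumption 1.** *For some $L\ge1$, the matrices $A,B,Q,R$ and the initial gain $K_0$ have range at most $L$, the gain $K_0$ is stabilizing, and*
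$$\|A\|,\ \|B\|,\ \|P_{K_0}\|\le L,\qquad L^{-1}I\preceq Q,R\preceq LI.$$

Let $\mathcal S$ be the set of stabilizing gains with $\|P_K\|\le L$. The Lyapunov equation gives $\|K\|\le L$ and $\|A_K^n\|^2\le L^2(1-L^{-2})^n$ on $\mathcal S$.

### B. Policy Optimization

Define
$$R_K=R+B^\top P_KB,\qquad E_K=RK-B^\top P_KA_K,\qquad \eta_0=(L+L^3)^{-1},$$
and $R^*=R_{K^*}$. On $\mathcal S$ we have $L^{-1}I\preceq R_K\preceq\eta_0^{-1}I$. NPG [7] and TNPG [1] are
$$K_{t+1}=K_t-\eta E_{K_t},\qquad \hat K_{t+1}=\hat K_t-\eta\,\mathcal TE_{\hat K_t},\qquad 0<\eta\le\eta_0.$$
The Gauss–Newton method, also called policy iteration [7], [11], and its truncation are
$$K_{t+1}=K_t-R_{K_t}^{-1}E_{K_t},\qquad \hat K_{t+1}=\hat K_t-\mathcal T\big(R_{\hat K_t}^{-1}E_{\hat K_t}\big).$$
For Gauss–Newton we set $\eta=1$ in all bounds. In both cases $\hat K_0=K_0$.

Differentiating the Lyapunov equation gives
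$$DE_K[Z]=R_KZ-B^\top\mathcal L_K(Z^\top E_K+E_K^\top Z)A_K.\tag{1}$$

**Definition 2.** *A truncated method is* reliable *on a class of graphs if for every $L$ there are $C,c,\kappa_0>0$ with the following property. For every graph in the class, every instance satisfying Assumption 1, every admissible η and every $\kappa\ge\kappa_0$, all iterates are stabilizing and*
$$\|\hat K_t-K_t\|\le Ce^{-c\kappa},\qquad \|P_{\hat K_t}-P^*\|\le C(e^{-c\eta t}+e^{-c\kappa})\qquad\text{for all }t.\tag{2}$$

Since $P^*\succeq I/L$, the second bound controls $J(\hat K_t)/J(K^*)-1$ for every $\Sigma_0$ simultaneously.

### C. Spatially Decaying Matrices

The decay constant of [1], for a weight $w$, is
$$\alpha_w(X)=\max_i\sum_j\|x(i,j)\|w(i,j)+\max_j\sum_i\|x(i,j)\|w(i,j).$$
Our positive results use instead a norm that does not count nodes. For $\mu\ge0$, let
$$\|X\|_\mu=\min\Big\{\sum_{r\ge0}e^{\mu r}\|X_r\|:\ X=\sum_rX_r,\ X_r\text{ has range at most }r\Big\}.$$
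This norm is submultiplicative, invariant under transposition and nondecreasing in μ. Moreover, $\|X\|_0=\|X\|$ and $\|\Pi_S\|_\mu\le1$. The next three lemmas hold on every graph and are proved in the Appendix.

**Lemma 3.** *(i) Every $X$ is within $e^{-\mu k}\|X\|_\mu$, in spectral norm, of a matrix of range less than $k$. Hence, if $\|\mathcal TY\|\le m\|Y\|$ for all $Y$, then*
$$\|X-\mathcal TX\|\le(1+m)e^{-\mu\kappa}\|X\|_\mu.\tag{3}$$
*(ii) For all $\mu,M,\epsilon>0$ there is $\nu>0$, depending only on them, such that $\|X\|_\mu\le M$ implies $\|X\|_\nu\le\|X\|+\epsilon$.*

**Lemma 4.** *There are $\delta\in(0,1)$ and $C_0\ge1$, depending only on $L$, with the following property. For all $\mu,M>0$ there is $\nu_0=\nu_0(L,\mu,M)>0$ such that, whenever*
$$K\in\mathcal S,\quad\|K\|_\mu\le M,\quad 0\le\nu\le\nu_0,\quad\|K'-K\|_\nu\le\delta,$$
*the gain $K'$ is stabilizing and*
$$\sum_n\|A_{K'}^n\|_\nu^2\le C_0,\qquad\|I-\eta_0R_{K'}\|_\nu\le1-\frac{\eta_0}{2L}.\tag{4}$$
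*On this ball, $K'$, $P_{K'}$, $E_{K'}$, $R_{K'}^{-1}$ and their first two derivatives are bounded by $C_0$ in $\|\cdot\|_\nu$.*

**Lemma 5.** *There is $\mu=\mu(L)>0$ such that the iterates of either exact method lie in $\mathcal S$ and satisfy*
$$\|K_t-K^*\|_\mu+\|P_{K_t}-P^*\|_\mu+\|E_{K_t}\|_\mu\le Ce^{-c\eta t}.$$
*The bounds of Lemma 4 hold with $\nu=\mu$ at every $K'=K_t$ and at $K'=K^*$.*

In Sections III and IV, μ is the constant of Lemma 5. By that lemma and Lemma 4 with $\nu=0$, the first bound in (2) implies both stability and the second bound once κ is large.

## III. Main Results

Our first result shows that TNPG needs no growth condition on acyclic networks.

**Theorem 6.** *TNPG is reliable on the class of all trees.*

Thus a radius $O(\log(1/\epsilon))$ and $O(\eta^{-1}\log(1/\epsilon))$ iterations give relative error ε, whatever the size and the degrees of the tree. The guarantee fails already at treewidth two.

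**Theorem 7.** *For every $\kappa\ge3$ there is a planar graph of treewidth two and maximum degree at most four, carrying an open-loop stable nearest-neighbor plant with $Q=R=I$ and a family of initial gains indexed by $k_0\in[-\frac12,\frac12]$, such that Assumption 1 holds with $L=25$ and the following are true.*

*(a) For every $\eta\le\eta_0$, exact NPG satisfies $\sup_t\alpha_w(K_t)\le C$ with $w(i,j)=e^{d(i,j)/1000}$. In particular, $\sup_t\|K_t-\mathcal TK_t\|\le Ce^{-\kappa/1000}$.*

*(b) Run TNPG with any step sizes $0<\eta_t\le\max\{\eta_0,\|R_{\hat K_t}\|^{-1}\}$ such that $\sum_t\eta_t=\infty$. Either some iterate is not stabilizing, or*
$$\liminf_{t\to\infty}\|P_{\hat K_t}\|\ge c\,(4/3)^\kappa,\qquad\liminf_{t\to\infty}\frac{J(\hat K_t)}{J(K^*)}\ge c\,(4/3)^\kappa,$$
*where $J$ uses a fixed $\Sigma_0\succeq I$ with entries in $\{0,1,2\}$.*

*(c) For every constant step size with $C(27/32)^\kappa\le\eta\le\eta_0$, and all but countably many $k_0$, TNPG reaches a non-stabilizing gain in finitely many steps.*

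Part (a) gives the exact iterates a stronger decay property than the one conjectured in [1]. Part (b) covers the adaptive step size of [1, Theorem 9]. The graphs have exponential growth, so no statement of [1] is contradicted. What fails is the inference from decay of NPG to success of TNPG.

The cause is visible in (1). Near $K^*$, TNPG is governed by the map $Z\mapsto\mathcal T(R^*Z)$, which acts on column $j$ through the compression of $R^*$ to $\mathcal N(j,\kappa)$. Each compression is well conditioned. However, different columns use different compressions, and their boundary errors can add up coherently. Gauss–Newton applies $R_K^{-1}$ before truncating, which removes this effect.

**Theorem 8.** *Fix $h$. On graphs with no $\mathsf K_h$ minor,*
$$\|\mathcal T_\kappa X\|\le\kappa^{C}\|X\|\qquad\text{for all }X\text{ and all }\kappa\ge2,\tag{5}$$
*where $C$ depends only on $h$. Truncated Gauss–Newton is reliable on this class.*

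By (3), (5) and Lemma 5, both $K^*$ and every exact NPG iterate can be truncated on these graphs with error $Ce^{-c\kappa}$. Under Assumption 1, this extends the truncation bound of [3, Corollary 3.5] to all planar networks, among others.

Connected graphs with no $\mathsf K_3$ minor are trees, and graphs of treewidth two have no $\mathsf K_4$ minor. The three theorems therefore give the following.

**Corollary 9.** *On the class of graphs with no $\mathsf K_h$ minor, TNPG is reliable if and only if $h\le3$. Truncated Gauss–Newton is reliable for every $h$.*

## IV. Proof

We prove Theorems 6 and 8 here, and Theorem 7 in Section V. We assume $\kappa>L$, so that $K_0$ is κ-hop.

### A. Proof of Theorem 6

Root the tree. Attach a ray of zero-dimensional nodes above the root, so that every node has ancestors of all orders. A pair $(i,j)$ has *type* $(a,b)$ if its lowest common ancestor is at distance $a$ from $i$ and at distance $b$ from $j$. Let $X^{a,b}$ retain the blocks of $X$ of that type, and set
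$$\|X\|_\triangle=\sum_{a,b\ge0}\|X^{a,b}\|.$$
This norm dominates $\|\cdot\|$ and is invariant under transposition. Truncation does not increase it.

**Lemma 10.** *We have $\|\mathcal TX\|_\triangle\le2\kappa^2\|X\|$ and $\|UXV\|_\triangle\le C\|U\|_\mu\|V\|_\mu\|X\|_\triangle$.*

*Proof.* Retain the blocks $(i,j)$ for which the $a$-th ancestor of $i$ is the $b$-th ancestor of $j$. The result is a direct sum of submatrices of $X$, so its norm is at most $\|X\|$. It equals $X^{a,b}$ if $ab=0$. Otherwise, subtracting the corresponding matrix for $(a-1,b-1)$ gives $X^{a,b}$. Hence $\|X^{a,b}\|\le2\|X\|$, which proves the first bound.

Moving $i$ along an edge changes one coordinate of the type by one. If $U$ has range at most $r$, then $UX^{a,b}$ therefore involves at most $(2r+1)^2$ types, and
$$\|UX\|_\triangle\le2(2r+1)^2\|U\|\|X\|_\triangle.$$
For general $U$, sum this over an optimal decomposition and use $(2r+1)^2\le Ce^{\mu r}$. Transposition handles $V$. □

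The key step concerns the linearization of TNPG at $K^*$. On κ-hop matrices, let $\mathcal WZ=Z-\eta\mathcal T(R^*Z)$, and put $\sigma=1/(4L)$.

**Lemma 11.** *On a tree, $\|\mathcal W^nZ\|\le C\kappa^2(1-\sigma\eta)^n\|Z\|$ for all $n\ge0$.*

The proof is in Section IV-B. We first complete the proof of the theorem.

By (1), Lemma 5 and Lemma 10,
$$DE_{K_t}[Z]=R^*Z+\mathcal D_tZ,\qquad\|\mathcal D_tZ\|_\triangle\le Ce^{-c\eta t}\|Z\|_\triangle.$$
Here Lemma 10 is applied to each term of the series $\mathcal L_{K_t}$, and the terms are summed using (4). Let $\mathcal W_t=\mathcal W-\eta\mathcal T\mathcal D_t$. For every $t$,
$$\|\mathcal W_tZ\|_\triangle\le(1+C\eta)\|Z\|_\triangle.\tag{6}$$

For large $t$ we use the norm $|Z|=\sup_{n\ge0}(1-\sigma\eta)^{-n}\|\mathcal W^nZ\|_\triangle$. Lemmas 10 and 11 give $\|Z\|_\triangle\le|Z|\le C\kappa^4\|Z\|_\triangle$. Hence
$$|\mathcal W_tZ|\le\big(1-\sigma\eta+C\eta\kappa^4e^{-c\eta t}\big)|Z|\le(1-\sigma\eta/2)|Z|$$
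for all $t\ge t_1$, where $\eta t_1\le C\log\kappa$. Using (6) for the steps before $t_1$, we obtain
$$\|\mathcal W_{t-1}\cdots\mathcal W_sZ\|_\triangle\le\kappa^C(1-\sigma\eta/2)^{t-s}\|Z\|_\triangle\qquad(0\le s\le t).\tag{7}$$

Let $\epsilon=\sup_t\|K_t-\mathcal TK_t\|$. By (3) and Lemma 10, $\epsilon\le C\kappa^2e^{-\mu\kappa}$. Put $Z_t=\hat K_t-\mathcal TK_t$, so that $Z_0=0$. As long as $\|Z_t\|+\epsilon\le\delta$, Taylor expansion at $K_t$ gives
$$Z_{t+1}=Z_t-\eta\mathcal T(E_{\hat K_t}-E_{K_t})=\mathcal W_tZ_t+\eta\,\Xi_t,\qquad\|\Xi_t\|_\triangle\le C\kappa^2(\epsilon+\|Z_t\|^2).$$
Summing with (7), we find a constant $C'$ such that
$$\|Z_{t+1}\|\le\kappa^{C'}\Big(\epsilon+\max_{s\le t}\|Z_s\|^2\Big).$$
For large κ we have $(2\kappa^{C'}\epsilon)^2\le\epsilon$ and $(2\kappa^{C'}+1)\epsilon\le\delta$. Induction then gives $\|Z_t\|\le2\kappa^{C'}\epsilon$ for all $t$. Therefore $\|\hat K_t-K_t\|\le Ce^{-c\kappa}$. □

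### B. Proof of Lemma 11

Let $a=1/\eta_0$, and let $z\in\mathbb C$ satisfy $|z-a|=a-\sigma$. By (4), $\|aI-R^*\|_\mu\le a-2\sigma$. For a node set $S$, let $G_S$ be the inverse of the compression of $R^*-z$ to $S$, extended by zero. The Neumann series gives
$$\|G_S\|_\mu\le1/\sigma.\tag{8}$$

The map $\mathcal HZ=\mathcal T(R^*Z)$ acts on each column through a compression of $R^*$, so its spectrum lies inside the circle. On the circle, $|1-\eta z|\le1-\sigma\eta$. By Cauchy's formula for $(I-\eta\mathcal H)^n$, it suffices to prove, for κ-hop $X$ and $Y$, that
$$(\mathcal H-z)Y=X\quad\Longrightarrow\quad\|Y\|\le C\kappa^2\|X\|.$$

This equation decouples over columns. Columns whose depths differ by at least $2\kappa$ have disjoint row supports. Grouping the depths modulo $2\kappa$, it suffices to prove $\|Y\|\le C\kappa\|X\|$ when all nonzero columns of $X$ and $Y$ are at one depth $d_0$.

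Let $T_u$ be the subtree rooted at $u$. Write $\Pi_u=\Pi_{T_u}$ and $Y_u=\Pi_uY\Pi_u$. For $1\le r\le\kappa$, define
$$y_r=\max\{\|Y_u\|:\ u\text{ has depth }d_0-\kappa+r\}.$$
Each column is supported in the subtree of its $(\kappa-1)$-th ancestor, so $\|Y\|=y_1$. By (8), $y_\kappa\le C\|X\|$.

Fix $r<\kappa$ and a node $u$ of depth $d_0-\kappa+r$. Put $S=\mathcal N(u,r)$ and $Y'=\sum_vY_v$, where $v$ ranges over the children of $u$. Then $\|Y'\|\le y_{r+1}$. If $j\in T_v$ has depth $d_0$, then $d(j,u)=\kappa-r$, and every path from $j$ that leaves $T_v$ passes through $u$. Hence
$$S\subseteq\mathcal N(j,\kappa)\subseteq S\cup T_v.$$
The second inclusion gives $(I-\Pi_S)Y\Pi_u=(I-\Pi_S)Y'$. The first gives $\Pi_S(R^*-z)Y\Pi_u=\Pi_SX\Pi_u$. Together,
$$Y\Pi_u=(I-\Pi_S)Y'+G_SX\Pi_u-G_SR^*(I-\Pi_S)Y'.\tag{9}$$

Define $\Theta(M)=\Pi_uM\Pi_u-\sum_v\Pi_vM\Pi_v$, so that $\|\Theta(M)\|\le2\|M\|$. The matrix $Y''=(I-\Pi_S)Y'$ is block diagonal over the subtrees $T_v$. Thus $\Theta(Y'')=0$ and $\Theta(MY'')=\Theta(M)Y''$. Applying Θ to (9) yields
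$$Y_u-Y'=\Theta(G_SX)-\Theta(G_SR^*)(I-\Pi_S)Y'.$$

A block $(i,l)$ of $\Theta(M)(I-\Pi_S)$ can be nonzero only if $l\in T_v\setminus S$ and $i\notin T_v$ for some child $v$. In that case $d(i,l)\ge d(u,l)\ge r$. The expression therefore vanishes when $M$ has range less than $r$. Lemma 3(i) and (8) give
$$\|\Theta(G_SR^*)(I-\Pi_S)\|\le Ce^{-\mu r}.$$
It follows that
$$y_r\le(1+Ce^{-\mu r})\,y_{r+1}+C\|X\|.$$
Since $\prod_{r\ge1}(1+Ce^{-\mu r})$ converges, $y_1\le C\kappa\|X\|$. □

### C. Proof of Theorem 8

We may assume $h\ge4$. Given a linear order on $\mathcal V$, let $\mathrm{WR}_r(i)$ be the set of nodes $u$ joined to $i$ by a path of length at most $r$ on which $u$ is the least node. The *$r$-profile* of $i$ on a set $S$ is the vector $(d(i,u))_{u\in S}$, with entries above $r$ replaced by ∞. We use two known results.

**Lemma 12** ([17]; [16, Theorems 14 and 15]). *Let $\mathcal G$ have no $\mathsf K_h$ minor, with $h\ge4$, and let $r\ge1$.*

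*(i) Some order satisfies $|\mathrm{WR}_r(i)|\le2(h-3)(r+1)^{h-1}$ for all $i$.*

*(ii) Every set $S$ has at most $(2^h(h-3))^h(r+1)^{h^2-1}|S|$ distinct $r$-profiles other than the all-∞ profile.*

*Proof of (5).* Put $r=\kappa-1$. Choose an order with $|\mathrm{WR}_{2r}(i)|\le m_1\le\kappa^C$ for all $i$. For a pair with $d(i,j)\le r$, define its *hub* as the least node $u$ such that
$$d(i,u)+d(u,j)\le r.\tag{10}$$
Every node on a shortest path from $i$ or $j$ to the hub also satisfies (10). A pair with hub $u$ therefore has both ends in $\mathcal V_u=\{i:u\in\mathrm{WR}_r(i)\}$. Each node belongs to at most $m_1$ of these sets.

We claim that a pair $i,j\in\mathcal V_u$ has hub $u$ if and only if $u$ is the least node of $\mathrm{WR}_{2r}(u)$ satisfying (10). Necessity is clear. Conversely, if $u$ satisfies (10), the pair has a hub $u'\le u$. Both $u$ and $u'$ lie in $\mathrm{WR}_r(i)$, and joining the two witnessing paths shows that $u'\in\mathrm{WR}_{2r}(u)$. Thus $u'=u$.

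Let $X_u$ retain the blocks of $X$ with hub $u$. By the claim, rows $i\in\mathcal V_u$ with the same $r$-profile on $\mathrm{WR}_{2r}(u)$ retain the same columns. There are at most $m_2\le\kappa^C$ such profiles. Hence $X_u$ consists of at most $m_2$ submatrices of $X$ with disjoint row sets, and $\|X_u\|\le\sqrt{m_2}\|X\|$. For unit vectors $f$ and $g$, Cauchy–Schwarz gives
$$|f^\top(\mathcal TX)g|\le\sqrt{m_2}\,\|X\|\sum_u\|\Pi_{\mathcal V_u}f\|\,\|\Pi_{\mathcal V_u}g\|\le m_1\sqrt{m_2}\,\|X\|.$$

*Proof of reliability.* Let $\Phi(K)=K-R_K^{-1}E_K$, so that $K_{t+1}=\Phi(K_t)$ and $\hat K_{t+1}=\mathcal T\Phi(\hat K_t)$. By (1) and Lemma 5,
$$\|D\Phi(K_t)\|\le C\|E_{K_t}\|\le Ce^{-ct}.$$
Let $m$ be the factor in (5), and put $e_t=\|\hat K_t-K_t\|$. By (3), $\epsilon:=\sup_t\|K_t-\mathcal TK_t\|\le Cme^{-\mu\kappa}$. While $e_t\le\delta$, Taylor expansion gives
$$e_{t+1}\le C'm(e^{-ct}+e_t)\,e_t+\epsilon.$$

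Suppose that $e_s\le\min\{\delta,(4C'm)^{-1}\}$ for all $s\le t$. The coefficient $C'm(e^{-cs}+e_s)$ is then at most $\kappa^C$, and it is at most $1/2$ once $s\ge C\log\kappa$. Since $e_0=0$,
$$e_{t+1}\le e^{C\log^2\kappa}\,\epsilon\le Ce^{-\mu\kappa/2}.$$
For large κ this restores the supposition at $t+1$, and induction completes the proof. □

## V. A Flow Network Example

This section proves Theorem 7. All constants are absolute.

**Example 13.** *Put $n=\kappa-2$. Take two complete binary trees $T$ and $T'$ of height $n$. Join each $v\in T$ to its copy $v'\in T'$ by a path, called a* rung*, of length $\kappa-1-y(v)$, where $y(v)$ is the height of $v$ above the leaves. This defines $\mathcal G$. Call the leaves of $T'$* sources*, and let $o$ be the root of $T'$. Let $F$ be the tree formed by $T$ and the rungs at its leaves, rooted at the root of $T$. The leaves of $F$ are the sources.*

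*Each node of $T'$ has a scalar state $s(i)$, and each node of $F$ has a scalar state $\xi(i)$. Node $o$ has an input $g$. Each non-root node of $F$ has an input $f(i)$, the flow on the edge to its parent. The dynamics are*
$$s_{t+1}(o)=g_t,\qquad s_{t+1}(i)=\tfrac23s_t(\mathrm{parent}(i))\quad(i\ne o),\qquad\xi_{t+1}=U\bar s_t+10Df_t.$$
*Here $\bar s$ is the restriction of $s$ to the sources, and $U$ copies $\bar s(j)$ to $\xi(j)$. Column $i$ of the incidence matrix $D$ has $+1$ at $i$ and $-1$ at its parent in $F$. We take $Q=R=I$.*

**Setup.** Before the rungs are subdivided, the graph is built from one edge by repeatedly adding a path of length three parallel to an existing edge. Hence $\mathcal G$ is planar and has treewidth two. Its degrees are at most four, and $|\mathcal V|\le Cn2^n$. The matrix $A$ is nilpotent, $\|A\|=1$, and $\|B\|\le10\sqrt6<25$.

Let $K(X,k)$ be the gain given by $f=-X\bar s$ and $g=-ks(o)$. It is stabilizing if and only if $|k|<1$.

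Assign $s(i)$ the level $\mathrm{depth}(i)\in\{0,\dots,n\}$, and assign ξ the level $n+1$. The closed loop maps level $0$ into levels $0$ and $1$, advances each of the levels $1,\dots,n$ by one, and annihilates level $n+1$. Trajectories that start in different levels never occupy the same level at the same time. The closed-loop stage cost is block diagonal over the levels, so $P_K$ is too.

The ξ block of $P_K$ is $I$. Its $s(o)$ entry is
$$p=\frac{q(X)+k^2}{1-k^2},\qquad\text{where}\quad q(X)\ge(4/9)^n\|X\mathbf 1\|^2.\tag{11}$$
Here $q(X)$ is the cost of a unit initial state at $o$ when $k=0$, a polynomial in $X$. The inequality holds because this state reaches the sources as $(2/3)^n\mathbf 1$.

With $H=I+100D^\top D$, it follows that
$$R_K=\mathrm{diag}(H,1+p),\qquad E_{K(X,k)}=K\Big(HX-10D^\top U,\ \frac{1+q(X)}{1-k^2}\,k\Big).\tag{12}$$
Both NPG and TNPG therefore preserve this family of gains.

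Take $K_0=K(0,k_0)$. Then $P_{K_0}$ is diagonal. Its entries at levels $1,\dots,n$ satisfy $p_n=2$ and $p_m=1+\frac89p_{m+1}\le9$. Similarly $q(0)\le9$, so $p<13$. Assumption 1 holds with $L=25$.

**Results.** *Proof of (a).* By (12), the exact iterates are
$$X_t=10\eta D^\top\sum_{m<t}W^mU,\qquad W=(1-\eta)I-100\eta DD^\top.$$
The matrix $DD^\top$ is the Laplacian of $F$, whose degrees are at most three. So $W$ is symmetric and entrywise nonnegative. Its $w$-weighted row sums are at most
$$1-\eta+300\eta(e^{1/1000}-1)\le1-\eta/2.$$
Maximal weighted row and column sums are submultiplicative, which gives $\alpha_w(X_t)\le C$. Also $|k_t|<1$, since $K_t$ is stabilizing. The truncation bound follows from the Schur test.

*Proof of (b).* Fix a source $j$, and let $\pi_j$ be its path to the root of $F$. This path has $\ell=2n+1$ edges. A path in $\mathcal G$ that starts at $j$ and first enters $T$ at $v$ has, up to that point, length at least
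$$d_{T'}(j,v')+\kappa-1-y(v)\ge\kappa-1.$$
The value $\kappa-1$ is attained exactly when $v'$ is $j$ or an ancestor of $j$. Hence $\mathcal N(j,\kappa)$ contains $\pi_j$ and contains no other node of $T$.

The flows available to column $j$ are thus those on $\pi_j$, together with some on other rungs. The latter share no endpoint with $\pi_j$, so by (12) they remain zero. List the entries of column $j$ along $\pi_j$, starting at $j$, as $z\in\mathbb R^\ell$. TNPG performs the update
$$z\leftarrow z-\eta_t(H_\ell z-10e_1),\qquad H_\ell=I+100\,\mathrm{tridiag}(-1,2,-1).$$

We have $H_\ell\succeq I$ and $\eta_t\|H_\ell\|\le\eta_t\|H\|\le1$. Since $\sum_t\eta_t=\infty$, the vector $z$ converges to $10H_\ell^{-1}e_1$, whose entries are
$$z_m=\frac{\sinh((\ell+1-m)\omega)}{10\sinh((\ell+1)\omega)},\qquad 2\cosh\omega=2.01,\quad\omega>0.$$
As $\omega\le1/10$, we have $z_\ell\ge ce^{-n/5}$.

Each of the two edges at the root of $F$ is used by $2^{n-1}$ columns, all with the same sign. The limit $\hat X_\infty$ therefore satisfies
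$$\|\hat X_\infty\mathbf 1\|^2\ge2(2^{n-1}z_\ell)^2\ge c\,2^n\lambda^n,\qquad\lambda=2e^{-2/5}>4/3.\tag{13}$$

Regard $\mathbf 1$ as the state equal to one on $\bar s$ and zero elsewhere. Then $\mathbf 1^\top P_K\mathbf 1\ge\|X\mathbf 1\|^2$ and $\|\mathbf 1\|^2=2^n$, which gives the bound on $\|P_{\hat K_t}\|$. For $\Sigma_0=I+\mathbf 1\mathbf 1^\top$, we have $J(K^*)\le25\,\mathrm{Tr}\,\Sigma_0\le Cn2^n$. The limiting cost ratio is thus at least $c\lambda^n/n\ge c(4/3)^\kappa$.

*Proof of (c).* For a constant step size, the sequence $\hat X_t$ does not depend on $k_0$. By (12),
$$\hat k_{t+1}=\varphi_t(\hat k_t),\qquad\varphi_t(k)=k\Big(1-\eta\,\frac{1+q(\hat X_t)}{1-k^2}\Big).$$
Each $\varphi_t$ is a nonconstant rational function. Hence only countably many $k_0$ lead to $\hat k_t=0$ for some $t$. Exclude these values.

By (11) and (13), $q(\hat X_\infty)\ge c(32/27)^\kappa$. The lower bound on η, with $C$ large enough, then gives $\eta\,q(\hat X_t)\ge3$ for all large $t$. If $|\hat k_t|<1$ held for every $t$, we would have $|\hat k_{t+1}|\ge2|\hat k_t|>0$ for all large $t$. This is impossible, so some iterate is not stabilizing. □

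The rungs above the leaves carry no dynamics and only enlarge the neighborhoods. Without them, the columns of $\hat X_t$ have disjoint supports and $\|\hat X_t\|\le10$. In this example, the blow-up is caused by giving the controllers more information.

## VI. Conclusion

Accurate truncation of the NPG trajectory does not guarantee that truncated NPG learns a good controller. TNPG is reliable on trees and can fail at treewidth two, while truncated Gauss–Newton is reliable on every class that excludes a minor. Our analysis assumes exact policy evaluation and does not optimize constants. It remains open whether the pair of joined trees in Example 13 is the only obstruction within minor-closed classes, and in particular whether TNPG is reliable on outerplanar graphs.

## Appendix

### A. Proof of Norm Lemmas

*Proof of Lemma 3:* Take an optimal decomposition of $X$ and let $X'=\sum_{r<k}X_r$. Then $\|X-X'\|\le e^{-\mu k}\|X\|_\mu$. Taking $k=\kappa$ and using $\mathcal TX'=X'$ gives (3).

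For $\nu\le\mu/2$, the same splitting gives
$$\|X\|_\nu\le e^{\nu k}\big(\|X\|+Me^{-\mu k}\big)+Me^{-\mu k/2}.$$
Since $\|X\|\le M$, choosing $k$ large and then ν small proves (ii). □

*Proof of Lemma 4:* Choose $n_0=n_0(L)$ with $\|A_K^{n_0}\|\le1/4$ on $\mathcal S$. By Lemma 3(ii), for all ν below a threshold depending on $(L,\mu,M)$, the ν-norms of $A,B,Q,R,K$ are at most $L+1$, and $\|A_K^{n_0}\|_\nu\le1/2$. For a small $\delta=\delta(L)$, we then have $\|A_{K'}^{n_0}\|_\nu\le3/4$ on the ball. This gives stability, the first bound in (4), and a bound on $\mathcal L_{K'}$ depending only on $L$.

The matrix $P_{K'}$ and its first two derivatives successively solve Lyapunov equations with bounded right-hand sides. They are therefore bounded, and so are $E_{K'}$, $R_{K'}$ and their first two derivatives.

Finally, $\|I-\eta_0R_K\|\le1-\eta_0/L$. Apply Lemma 3(ii) once more, decreasing $\nu_0$, to obtain $\|I-\eta_0R_K\|_\nu\le1-3\eta_0/(4L)$. Decreasing δ by a factor depending only on $L$ gives the second bound in (4). The Neumann series then bounds $R_{K'}^{-1}$, and hence its derivatives. □

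### B. Proof of Lemma 5

*Step 1: the spectral norm.* For stabilizing $K$ and $K'=K+\Delta$, expansion gives the standard identity (see [7])
$$Q+K'^\top RK'+A_{K'}^\top P_KA_{K'}-P_K=\Delta^\top E_K+E_K^\top\Delta+\Delta^\top R_K\Delta=:M_K(\Delta).$$
If $M_K(\Delta)\preceq0$, then $K'$ is stabilizing. If $K'$ is stabilizing, then $P_{K'}-P_K=\mathcal L_{K'}(M_K(\Delta))$.

A step of either method from $K\in\mathcal S$ has $M_K(\Delta)\preceq-\eta_0\eta E_K^\top E_K$. Thus $K_t\in\mathcal S$, and $V_t=P_{K_t}-P^*\succeq0$ satisfies
$$V_t-V_{t+1}\succeq\eta_0\eta E_{K_t}^\top E_{K_t}.$$
Completing the square shows that $M_K(\Delta)\succeq-LE_K^\top E_K$ for every Δ. Taking $K'=K^*$ gives
$$V_t\preceq L\,\mathcal L_{K^*}(E_{K_t}^\top E_{K_t})\preceq(C/\eta)\,\mathcal L_{K^*}(V_t-V_{t+1}).$$
Summing and using monotonicity, we obtain $tV_t\preceq(C/\eta)\mathcal L_{K^*}(V_0)$. A single Gauss–Newton step from $K_t$ shows that $\eta_0E_{K_t}^\top E_{K_t}\preceq V_t$. Therefore
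$$\|E_{K_t}\|^2\le C/(\eta t).\tag{14}$$

*Step 2: bounded times.* Put $M=\max\{eL,\,C_0+C_0^2\}$, so that $\|K_0\|_{1/L}\le M$. Suppose $\|K_s\|_{\mu'}\le M$, and let $\nu=\nu_0(L,\mu',M)$. A step from any point of the ball of Lemma 4 around $K_s$ has ν-length at most $C_0^2\eta$. The next $\lfloor\delta/(C_0^2\eta)\rfloor$ iterates therefore lie in the ball, and they and the following iterate have ν-norm at most $M$.

Each repetition of this argument advances $\eta t$ by at least $\delta/C_0^2$. Hence for every τ there is $\mu_\tau>0$, depending only on $(L,\tau)$, such that $\|K_t\|_{\mu_\tau}\le M$ whenever $\eta t\le\tau$.

*Step 3: large times.* Suppose two consecutive iterates lie in a ball of Lemma 4, and let Δ be their difference. The matrix $E_{K_t}+R_{K_t}\Delta$ equals $(I-\eta R_{K_t})E_{K_t}$ for NPG and vanishes for Gauss–Newton. By (1), (4) and Taylor expansion,
$$\|E_{K_{t+1}}\|_\nu\le\Big(1-\frac{\eta}{2L}\Big)\|E_{K_t}\|_\nu+C_1\eta\|E_{K_t}\|_\nu^2,$$
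where $C_1$ depends only on $L$.

Let $\epsilon_0=\min\{(4LC_1)^{-1},\,\delta(4LC_0)^{-1}\}$. By (14), there is $s$ with $\eta s\le C$ and $\|E_{K_s}\|\le\epsilon_0/2$. Step 2, Lemma 4 and Lemma 3(ii) provide $\nu=\nu(L)>0$ such that Lemma 4 applies around $K_s$ and $\|E_{K_s}\|_\nu\le\epsilon_0$. Induction gives
$$\|E_{K_t}\|_\nu\le\epsilon_0\Big(1-\frac{\eta}{4L}\Big)^{t-s}\qquad(t\ge s),$$
because the total length of these steps is at most $4LC_0\epsilon_0\le\delta$, so the iterates never leave the ball.

The iterates thus converge at this rate to a stabilizing gain with $E_K=0$, which is $K^*$. The bound on $P_{K_t}-P^*$ follows from the derivative bound on the ball. For $t<s$, apply Step 2 and Lemma 4 centered at $K_t$, and use $\eta s\le C$. Taking μ to be the smaller of the two resulting exponents completes the proof. □
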